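# Pointwise Mutual Information Predicts Failures on Balanced, Smooth Log-Sobolev Classes: A Dimension-Free Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Failure prediction asks for a confidence score that ranks a classifier's mistakes below its correct predictions. Wongso, Ghosh and Motani (2025) compared three pointwise information measures for this task through their invariance, convergence rates and margin sensitivity. None of these properties bounds a failure prediction metric. We prove such a bound.

Suppose that the classes are equally likely, and that each class density has an $L$-Lipschitz log-gradient and log-Sobolev constant $C$. Put $\kappa=LC$ and $\alpha=1/(160\sqrt\kappa)$. For every classifier with error rate $\varepsilon$, softmax-normalized pointwise mutual information (PMI) satisfies

$$\mathrm{AURC}\le 66\,\varepsilon^{1+\alpha},\qquad 1-\mathrm{AUROC}\le \frac{33\,\varepsilon^{\alpha}}{1-\varepsilon}.$$

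These bounds do not depend on the dimension, the number of classes or their positions. The order $1/\sqrt\kappa$ is optimal. Pointwise $\mathcal V$-information (PVI) has a similar AUROC guarantee when its excess log-loss is small compared with $\varepsilon$.

In contrast, there are Gaussian problems with arbitrarily small error on which softmax-normalized pointwise sliced mutual information (PSI) is arbitrarily close to chance. On other such problems, the sample-wise margin has AUROC arbitrarily close to zero.

## 1. Introduction

A deployed classifier should be able to point to the predictions that it gets wrong. Wongso et al. (2025) proposed PMI, PVI and PSI as confidence scores for this purpose. Their experiments show that all three detect errors well above chance. They also find that PSI follows the margin most closely, yet predicts failures comparatively poorly.

These observations leave a basic question open: *why should failures be predictable at all?* Posterior probability is the optimal score (Chow, 1970; Franc et al., 2023), but the optimal score can be useless. Take two separated classes and flip each label with probability $\varepsilon$. The posterior confidence then equals $1-\varepsilon$ everywhere. It is perfectly calibrated, and its AUROC is $1/2$.

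We show that two standard regularity conditions, imposed on each class separately, exclude this behaviour when the error is small. Related work is reviewed in Appendix A.

**Motivation.** We seek a guarantee with three features.

1. **Relative to the error rate.** Random ranking already has AURC equal to $\varepsilon$. A useful bound must be of smaller order than the actual error, so a loose upper bound on that error cannot be the starting point.
2. **No assumption on the scores.** Assuming a favourable distribution of confidence scores would largely assume the conclusion.
3. **No dependence on problem size.** Features have many dimensions, and many classes can compete at a single point.

**Contributions.** For equally likely, smooth log-Sobolev classes, we establish the following.

1. **A power law for confident errors.** At most a fraction $32\lambda^{-\alpha}$ of any classifier's errors have posterior odds of $\lambda$ or more (Theorem 1).
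2. **Guarantees for failure prediction.** We bound AUROC and AURC for PMI, and AUROC for PVI (Theorem 2). On well-conditioned log-concave features, the PMI bounds extend to every fully calibrated linear softmax head (Corollary 1).
3. **A matching lower bound.** The best achievable AUROC tends to one uniformly over this model exactly when $\log(1/\varepsilon)/\sqrt\kappa\to\infty$ (Theorem 3).
4. **A separation between measures.** Neither the margin nor PSI has such a guarantee (Propositions 1 and 2).

## 2. Information-Theoretic Measures

**Notation.** The label $Y$ is uniform on $K\ge2$ classes. Given $Y=y$, the feature $X\in\mathbb R^d$ has law $P_y$ and density $p_y$. The posterior is $\eta_y=p_y/\sum_kp_k$. A classifier $\hat y$ is any measurable function of $X$. Its local risk and error rate are

$$r(x)=1-\eta_{\hat y(x)}(x),\qquad \varepsilon=\mathbb E\,r(X).$$

Logarithms are natural, and $\bar\Phi$ is the standard normal upper tail.

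**Definition 1 (Confidence scores).** *Following Wongso et al. (2025), we apply a softmax over labels to each measure and evaluate it at $\hat y(x)$.*

- *For $pmi(x;y)=\log(p_y(x)/p(x))$, this gives $S_{\rm PMI}(x)=1-r(x)$.*
- *For a predictive model $f$ with uniform null prediction, $pvi(x\to y)=\log(Kf[x](y))$. This gives $S_{\rm PVI}(x)=f[x](\hat y(x))$.*
- *For $psi(x;y)=\mathbb E_\theta\,pmi(\theta^\top x;y)$, with $\theta$ uniform on the sphere, we call the resulting score $S_{\rm PSI}$.*

*The sample-wise margin is the Euclidean distance to the decision boundary.*

Write $\Delta=\mathbb E\,\mathrm{KL}(\eta(X)\,\|\,f[X])$ for the excess log-loss of $f$. If $f$ is optimal in a family $\mathcal V$ containing the uniform predictor, then $\Delta=I(X;Y)-I_{\mathcal V}(X\to Y)$.

**Definition 2 (Metrics).** *AUROC is the probability that a correct prediction scores higher than an independent incorrect one, with ties counted as one half. AURC is the integral over $c\in(0,1)$ of the error rate among the highest-scoring fraction $c$ of samples, with ties broken at random.*

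A law $P$ has log-Sobolev constant $C$ if, for all $Q$ with a smooth relative density,

$$\mathrm{KL}(Q\|P)\le\frac C2\int\Big|\nabla\log\frac{dQ}{dP}\Big|^2dQ.$$

**Definition 3 (Regular classes).** *Let $\kappa\ge1$. The problem is $\kappa$-regular if there are $L,C>0$ with $LC\le\kappa$ such that, for every $y$:*

1. *$p_y=e^{-V_y}$, where $V_y\in C^1(\mathbb R^d)$ and $\nabla V_y$ is $L$-Lipschitz;*
2. *$P_y$ has log-Sobolev constant $C$.*

*It suffices that these conditions hold after one homeomorphic change of coordinates, common to all classes.*

The change of coordinates is harmless because it preserves the posterior. Examples of regular classes include:

- potentials with $I\preceq\nabla^2V_y\preceq\kappa I$, including Gaussians with different covariances;
- bounded perturbations of these potentials with bounded Hessians, at the cost of a larger $\kappa$ (Bakry et al., 2014, Chapter 5);
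- arbitrary distributions on balls of radius $R$ convolved with standard Gaussian noise, where $\kappa$ depends only on $R$ (Chen et al., 2021).

The classes may therefore be multimodal and have unrelated shapes.

## 3. Theoretical Properties

Throughout, $\alpha=1/(160\sqrt\kappa)$. Proofs are given in Appendix B.

### 3.1. Confident Errors

**Theorem 1 (Power law for confident errors).** *Consider equally likely, $\kappa$-regular classes. For every classifier with error rate $\varepsilon$ and every $\lambda\ge1$,*

$$\mathbb P\Big(\hat y(X)\ne Y,\ S_{\rm PMI}(X)\ge\frac{\lambda}{1+\lambda}\Big)\le32\,\varepsilon\,\lambda^{-\alpha}. \tag{1}$$

**Remark 1 (Comparison with calibration).** Calibration alone bounds the left side by $\min\{\varepsilon,1/(1+\lambda)\}$. This gives no improvement on $\varepsilon$ until $\lambda$ is about $1/\varepsilon$. Theorem 1 gives decay from a threshold that does not depend on $\varepsilon$.

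**Remark 2 (Unequal priors).** If the class priors differ by a factor of at most $\omega$, then (1) holds for the posterior confidence with constant $32\,\omega^{1+\alpha}$.

### 3.2. Failure Prediction

**Theorem 2 (PMI and PVI).** *Under the assumptions of Theorem 1,*

$$\mathrm{AURC}(S_{\rm PMI})\le66\,\varepsilon^{1+\alpha},\qquad 1-\mathrm{AUROC}(S_{\rm PMI})\le\frac{33\,\varepsilon^\alpha}{1-\varepsilon}. \tag{2}$$

*For every predictive model with excess log-loss $\Delta$,*

$$1-\mathrm{AUROC}(S_{\rm PVI})\le\frac{132\,\varepsilon^\alpha+8\Delta/\varepsilon}{1-\varepsilon}. \tag{3}$$

The model in (3) may be fitted from finite data and may differ from the classifier being assessed.

**Corollary 1 (Calibrated linear heads).** *Suppose that the classes are equally likely and $I\preceq\nabla^2V_y\preceq\kappa I$ for every $y$. Let $f[x]=\mathrm{softmax}(Mx+b)$ be fully calibrated, meaning that $\mathbb P(Y=y\mid f[X])=f[X](y)$ for all $y$. Then its maximum softmax probability satisfies (1) and (2), with $\varepsilon$ its own error rate.*

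The head need not be Bayes optimal, and it may discard information in the features.

### 3.3. Optimality

**Theorem 3 (Matching lower bound).** *For every $\kappa\ge1$ and $0<\varepsilon\le1/4$, there are two equally likely, log-concave, $\kappa$-regular classes on $\mathbb R$ with the following property. The Bayes classifier has error $\varepsilon_*\le\varepsilon$, and every score for it satisfies*

$$\mathrm{AURC}\ge\frac{\varepsilon_*\,\varepsilon^{40/\sqrt\kappa}}{64},\qquad 1-\mathrm{AUROC}\ge\frac{\varepsilon^{40/\sqrt\kappa}}{128}.$$

Let $\mathcal A(\varepsilon,\kappa)$ be the supremum of $\inf_S(1-\mathrm{AUROC}(S))$ over all dimensions, all balanced $\kappa$-regular problems and all classifiers with error at most $\varepsilon\le 1/4$. Theorems 2 and 3 give

$$\frac1{128}\,\varepsilon^{40/\sqrt\kappa}\le\mathcal A(\varepsilon,\kappa)\le44\,\varepsilon^{1/(160\sqrt\kappa)}. \tag{4}$$

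Hence $\mathcal A(\varepsilon,\kappa)\to0$ if and only if $\log(1/\varepsilon)/\sqrt\kappa\to\infty$.

### 3.4. Margin and Slicing

**Proposition 1 (The margin can reverse the ranking).** *For every $\zeta>0$, there are equally likely classes $N(\mu_y,I)$ whose Bayes classifier has error below $\zeta$ and whose sample-wise margin has AUROC below $\zeta$.*

**Proposition 2 (PSI can be uninformative).** *For every $\zeta>0$, there are two equally likely Gaussian classes in $\mathbb R^2$, with a common covariance, whose Bayes classifier has error below $\zeta$ and satisfies $|\mathrm{AUROC}(S_{\rm PSI})-1/2|<\zeta$.*

Both examples are $1$-regular, so PMI has AUROC tending to one on them as $\zeta\to0$.

### 3.5. Theoretical Takeaways

**T1 Accuracy.** For balanced classes of fixed regularity, a sufficiently accurate classifier always has predictable failures.

**T2 Invariance.** The invariance of PMI is useful here: regularity is needed in just one coordinate system, which need not be known.

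**T3 Convergence.** At fixed $\kappa$, excess log-loss $o(\varepsilon)$ suffices for the AUROC of PVI to tend to one as $\varepsilon\to0$.

**T4 Margin.** Perfect margin sensitivity is compatible with a ranking far worse than chance.

## 4. Reflections

Smoothness and the log-Sobolev inequality are properties of individual classes. They nevertheless control the errors among arbitrarily many classes, wherever those classes lie. They also link calibration to failure prediction. Calibration methods can harm error ranking in practice (Zhu et al., 2022), whereas under the assumptions of Corollary 1, full calibration and sufficiently small error force a good ranking.

**Limitations.** The constants are not optimized, and the upper bounds are numerically vacuous at benchmark error rates. Equation (4) identifies the order of the exponent but leaves its constant open. We have not tested regularity on network features. Corollary 1 requires calibration of the whole probability vector, which is stronger than top-label calibration.

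# A. Related Work

**Selective classification.** Chow (1970) and Franc et al. (2023) identify optimal rejection rules. Our question is how much those rules gain. Jones et al. (2021) characterize when rejection improves accuracy monotonically, under symmetry and log-concavity conditions on the distribution of signed confidence scores.

**Decoding with erasures.** Forney (1968) bounds erasure and undetected-error exponents for code ensembles. Closest in its conclusion is the work of Chen et al. (2025), who argue that postselection raises the failure probability of a quantum code to a power of at least two. They assume a large deviation principle, with convex rate function, for the log-likelihood ratio. Theorem 1 derives a polynomial gain from conditions on individual classes. We know of no earlier bound of this kind for a nonparametric family that is uniform in $d$ and $K$.

**Proof techniques.** Eldan and Lee (2018) and Lehec (2016) perturb an entropy-optimal drift to prove anticoncentration for semi-log-convex functions on Gaussian space. We borrow that idea and apply it to Langevin dynamics. The Gaussian integration in Step 4 below is the method of mixtures (de la Peña et al., 2004).

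# B. Theoretical Analysis & Proofs

The gradient of a log-likelihood ratio can grow with $d$ while the ratio itself stays moderate, so a direct Lipschitz concentration argument does not suffice. We instead control derivatives along shifts that are adapted to a diffusion.

## B.1. Growth of Sublevel Sets

**Lemma 1.** *Let $P$ have density $e^{-V}$, with $\nabla V$ $1$-Lipschitz, and log-Sobolev constant $\kappa\ge1$. Let $F\in C^1$ have a gradient of at most linear growth. Let $G\ge1$ be measurable, and suppose that*

$$\langle\nabla F(x),u\rangle\le\log G(x+u)+\log G(x-u)+3|u|^2 \tag{5}$$

*for all $u$, whenever $F(x)\le0$. If $s>0$ and*

$$0<a\le\min\{P(F\le-s),\ e^{-s},\ 1/\mathbb E_PG\},$$

*then $P(F\le0)\ge ae^{\alpha s}/16$.*

The proof uses the stationary diffusion

$$dX_t=-\tfrac12\nabla V(X_t)\,dt+dW_t,\qquad X_0\sim P,\qquad 0\le t\le1.$$

Let $\mathbb P$ be its law. The drift is Lipschitz, so $X_1=\Psi(X_0,W)$ for a solution map $\Psi$ defined on all continuous driving paths. Write $\|v\|^2=\int_0^1|v_t|^2dt$. We need three standard facts.

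**(F1) Entropy decay.** If $g$ is a probability density relative to $P$ and $g_0(x)=\mathbb E[g(X_1)\mid X_0=x]$, then

$$\mathrm{KL}(g_0P\|P)\le e^{-1/\kappa}\,\mathrm{KL}(gP\|P)$$

(Bakry et al., 2014, Theorem 5.2.1).

**(F2) Entropy and drift.** Suppose also that $g$ is bounded above and away from zero, and set $d\mathbb Q=g(X_1)\,d\mathbb P$. There is an adapted process $w$ such that $B=W-\int w\,dt$ is a $\mathbb Q$-Brownian motion and

$$\mathrm{KL}(gP\|P)=\mathrm{KL}(g_0P\|P)+\tfrac12\mathbb E_{\mathbb Q}\|w\|^2$$

(Léonard, 2012, Theorems 2.1 and 2.3).

**(F3) Girsanov's inequality.** If $B$ is a Brownian motion, $v$ is adapted with $\|v\|<\infty$ almost surely, and $\Theta\ge0$ is measurable, then

$$\mathbb E\Big[\Theta\big(X_0,B+{\textstyle\int}v\,dt\big)\,e^{-\int\langle v,dB\rangle-\|v\|^2/2}\Big]\le\mathbb E\,\Theta(X_0,B).$$

To see this, stop $v$ when its energy reaches $n$, apply Girsanov's theorem, discard the event of stopping, and let $n\to\infty$.

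*Proof of Lemma 1.* Put $\gamma=\alpha/4=1/(640\sqrt\kappa)$, $H=\log(1/a)$ and $b=P(F\le0)$. Since $b\ge a$ and $\max\{1,t-1\}\ge t/2$, it suffices to prove $b\ge(e^{\gamma s}-1)^4a$. Assume instead that

$$b<(e^{\gamma s}-1)^4a. \tag{6}$$

Then $e^{\gamma s}>2$, so $H\ge s>1$.

**Step 1: a slowly varying tilt.** For $\nu\ge0$, define

$$\chi(t)=\nu+e^{\gamma\min\{s,\max\{-t,0\}\}}-1,\qquad Z=\mathbb E_P\,\chi(F)^4,\qquad g=\chi(F)^4/Z.$$

The function $\chi(F)$ attains its maximum on $\{F\le-s\}$, so $Z\ge a\max\chi^4$. Hence $g\le e^H$, and (6) gives $b<Z$.

At $\nu=0$, the measure $gP$ is supported on $\{F\le0\}$. Its relative entropy is therefore at least $\log(1/b)>H-4\gamma s>H/2$. By continuity, we may fix $\nu>0$ with $\mathrm{KL}(gP\|P)\ge H/2$.

The one-sided derivatives of $-4\log\chi$, evaluated at $F(x)$, lie between zero and

$$\rho(x)=4\gamma\big(1+1/\chi(F(x))\big)\mathbf 1\{F(x)\le0\}.$$

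Minkowski's inequality gives

$$\|\rho\|_{L^4(gP)}\le4\gamma\big(1+(b/Z)^{1/4}\big)\le8\gamma. \tag{7}$$

**Step 2: the drift has large energy.** Take $\mathbb Q$ and $w$ from (F2). Since $\mathbb P$ and $\mathbb Q$ are equivalent, $w$ is defined with finite energy almost surely under both. Put $\mathcal E=\|w\|^2$ and $\tau=\mathbb E_{\mathbb Q}\mathcal E$. Facts (F1) and (F2) yield

$$\tau\ge2(1-e^{-1/\kappa})\,\mathrm{KL}(gP\|P)\ge\frac H{2\kappa}. \tag{8}$$

**Step 3: shifting against the drift.** Let $h_t=-\int_0^tw_z\,dz$, so that $|h_t|\le\sqrt{\mathcal E}$. For real $\delta$, the path $X+\delta h$ solves the diffusion equation driven by $W+\int v^\delta dt$, where

$$v^\delta_t=-\delta w_t+\tfrac12\big(\nabla V(X_t+\delta h_t)-\nabla V(X_t)\big).$$

This process is adapted, and

$$\|v^\delta+\delta w\|\le\tfrac12|\delta|\sqrt{\mathcal E}. \tag{9}$$

For $0<\delta<1$, it follows that $\|w+v^\delta\|\le(1-\delta/2)\sqrt{\mathcal E}$.

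Apply (F3) under $\mathbb Q$ with drift $w+v^\delta$ and $\Theta(x,\cdot)=g(\Psi(x,\cdot))/g_0(x)$. The right side equals one, and the stochastic integral has mean zero. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\log g(X_1+\delta h_1)\le\mathrm{KL}(g_0P\|P)+\tfrac12(1-\delta/2)^2\tau.$$

Subtracting this from the identity in (F2), we obtain

$$\mathbb E_{\mathbb Q}\frac{\log g(X_1)-\log g(X_1+\delta h_1)}\delta\ge\Big(\frac12-\frac\delta8\Big)\tau.$$

Since $\log\chi$ is Lipschitz, the quotient is dominated by a constant multiple of $(1+|X_1|+|h_1|)|h_1|$. This is integrable, because $g$ is bounded and a log-Sobolev measure has finite second moments. Define

$$D=\langle\nabla F(X_1),h_1\rangle_+\,\mathbf 1\{F(X_1)\le0\}.$$

Letting $\delta\downarrow0$ and using the reverse Fatou lemma gives

$$\tau/2\le\mathbb E_{\mathbb Q}[\rho(X_1)D]. \tag{10}$$

**Step 4: a dimension-free bound on $D$.** Work under $\mathbb P$, and put $M_\delta=\int\langle v^\delta,dW\rangle$. Fact (F3) and the exponential supermartingale inequality give

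$$\mathbb E\big[G(X_1+\delta h_1)e^{-M_\delta-\|v^\delta\|^2/2}\big]\le e^H,\qquad \mathbb E\,e^{M_\delta-\|v^\delta\|^2/2}\le1.$$

By (9), $\|v^\delta\|^2\le9\delta^2\mathcal E/4$. The Cauchy–Schwarz inequality therefore implies

$$\mathbb E\big[G(X_1+\delta h_1)^{1/2}e^{-9\delta^2\mathcal E/8}\big]\le e^{H/2}.$$

By (5) and $G\ge1$, for every real $\delta$,

$$\delta D\le\log G(X_1+\delta h_1)+\log G(X_1-\delta h_1)+3\delta^2\mathcal E.$$

Apply Cauchy–Schwarz again to the estimates for $\delta$ and $-\delta$. Since $3/4+9/8\le2$ and $d\mathbb Q/d\mathbb P\le e^H$,

$$\mathbb E_{\mathbb Q}\exp\big(\delta D/4-2\delta^2\mathcal E\big)\le e^{3H/2}.$$

Integrate this inequality against the probability density proportional to $e^{-2\tau\delta^2}$. With

$$R=1+\mathcal E/\tau,\qquad U=\frac{D^2}{128\,\tau R},$$

the result is $\mathbb E_{\mathbb Q}[R^{-1/2}e^U]\le e^{3H/2}$. Since $\mathbb E_{\mathbb Q}R=2$, Hölder's inequality gives $\mathbb E_{\mathbb Q}e^{2U/3}\le2^{1/3}e^H$. The function $t\mapsto\log^2(e+t)$ is concave on $[0,\infty)$, and $H\ge1$. Thus

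$$\|U\|_{L^2(\mathbb Q)}\le\tfrac32\log\big(e+2^{1/3}e^H\big)\le3H. \tag{11}$$

**Step 5: the contradiction.** Substitute $D=\sqrt{128\,\tau RU}$ into (10). Hölder's inequality with exponents $4,2,4$, together with (7) and (11), gives

$$\frac\tau2\le\sqrt{128\,\tau}\cdot8\gamma\cdot\sqrt2\cdot\sqrt{3H}.$$

Hence $\tau\le3\cdot256^2\gamma^2H=0.48\,H/\kappa$, contradicting (8). $\square$

## B.2. Confident Errors

*Proof of Theorem 1.* Change coordinates and rescale so that $L=1$ and $C\le\kappa$. Put

$$q_y=\sum_{k\ne y}p_k,\qquad A_y=\{q_y\le p_y/\lambda\}.$$

We claim that

$$\int_{A_y}q_y\le16\lambda^{-\alpha}\int\min\{p_y,q_y\}. \tag{12}$$

For $\lambda<2$ this is immediate, since $q_y\le p_y$ on $A_y$. Assume $\lambda\ge2$.

**Ordering the competitors.** Relabel $y$ as $0$. Number the other classes so that $a_j=P_j(A_0)$ is non-increasing. Since $\sum_ja_j\le1/\lambda$,

$$a_j\le\frac1{j\lambda}. \tag{13}$$

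For each $j$, define

$$\ell_j=\log\frac{p_j}{p_0},\qquad F_j=\log\frac{p_1+\dots+p_j}{p_0},\qquad G_j=\frac{p_0+p_1+\dots+p_j}{p_j}.$$

Then $G_j\ge1$ and $\mathbb E_{P_j}G_j=j+1$. By (13), $a_j\,\mathbb E_{P_j}G_j\le1$. The gradient of $F_j$ is a convex combination of the $\nabla\ell_k$, so it has at most linear growth.

**Checking (5).** Each $\nabla\ell_k$ is $2$-Lipschitz, so $\ell_k+|x|^2$ is convex. Log-sum-exp preserves convexity, so $F_j+|x|^2$ is convex too. Consequently,

$$\langle\nabla F_j(x),u\rangle\le F_j(x+u)-F_j(x)+|u|^2,$$

$$\ell_j(x+u)\le2\ell_j(x)-\ell_j(x-u)+2|u|^2.$$

We also have $F_j\le\ell_j+\log G_j$ and $-\ell_j\le\log G_j$. Combining these four inequalities gives

$$\langle\nabla F_j(x),u\rangle\le\log G_j(x+u)+\log G_j(x-u)+3|u|^2+2\ell_j(x)-F_j(x).$$

Because $\ell_j\le F_j$, the last two terms sum to at most $F_j(x)$. This proves (5).

**Summing over competitors.** Since $A_0\subseteq\{F_j\le-\log\lambda\}$, Lemma 1 applies to $P_j$ with $a=a_j$ and $s=\log\lambda$ whenever $a_j>0$. In all cases,

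$$a_j\le16\lambda^{-\alpha}P_j(F_j\le0).$$

At every point,

$$\sum_jp_j\,\mathbf 1\{p_1+\dots+p_j\le p_0\}\le\min\{p_0,q_0\},$$

because the left side is the largest initial partial sum not exceeding $p_0$. Integrating proves (12).

The left side of (1) is at most $K^{-1}\sum_y\int_{A_y}q_y$. Finally,

$$\sum_y\min\{p_y,q_y\}\le q_{\hat y}+\sum_{y\ne\hat y}p_y=2q_{\hat y},\qquad \frac1K\int q_{\hat y(x)}(x)\,dx=\varepsilon.$$

Together with (12), this gives (1). $\square$

*Proof of Remark 2.* The claim is trivial for $\lambda<\omega$. Otherwise, posterior odds of at least $\lambda$ for $y$ imply $q_y\le\omega p_y/\lambda$. By (12), the probability of a confident error is at most

$$16\,\pi_{\max}(\omega/\lambda)^\alpha\sum_y\int\min\{p_y,q_y\},$$

where $\pi$ is the prior. The sum is at most $2\int q_{\hat y}\le2\varepsilon/\pi_{\min}$. $\square$

## B.3. Failure Prediction

Primes denote evaluation at an independent copy $X'$. Every score $S$ satisfies

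$$\varepsilon(1-\varepsilon)(1-\mathrm{AUROC})=\mathbb E\Big[r(1-r')\big(\mathbf 1\{S>S'\}+\tfrac12\mathbf 1\{S=S'\}\big)\Big]. \tag{14}$$

*Proof of Theorem 2.* Theorem 1 with $\lambda=(1-t)/t$ gives

$$\mathbb E[r\,\mathbf 1\{r\le t\}]\le32\,\varepsilon(2t)^\alpha\le33\,\varepsilon t^\alpha$$

for $0<t\le1/2$. For larger $t$, the bound is trivial. By Jensen's inequality,

$$J:=\mathbb E\min\{r,r'\}\le2\,\mathbb E[r\,\mathbf 1\{r\le r'\}]\le66\,\varepsilon^{1+\alpha}.$$

For $S=1-r$, the right side of (14) is at most $J/2$. This proves the AUROC bound in (2).

Let $r^\uparrow$ be the increasing quantile function of $r$. Then

$$\mathrm{AURC}=\int_0^1r^\uparrow(t)\log(1/t)\,dt,\qquad J=\int_0^1r^\uparrow(t)\,2(1-t)\,dt.$$

Both weights are probability densities, and their distribution functions satisfy $t+t\log(1/t)\ge2t-t^2$. Hence $\mathrm{AURC}\le J$.

For PVI, put $\hat r=1-S_{\rm PVI}$ and $\xi=|\sqrt r-\sqrt{\hat r}|$. The reverse triangle inequality and the Hellinger–KL inequality give

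$$\mathbb E\xi^2\le\mathbb E\sum_y\big(\sqrt{\eta_y}-\sqrt{f[X](y)}\big)^2\le\Delta.$$

On $\{\hat r\le\hat r'\}$, we have $\sqrt r\le\sqrt{\min\{r,r'\}}+\xi+\xi'$. By Minkowski's inequality, (14) is at most $(\sqrt J+2\sqrt\Delta)^2\le2J+8\Delta$. This proves (3). $\square$

*Proof of Corollary 1.* Let $T$ be the orthogonal projection of $X$ onto the span of the differences of the rows of $M$. If that span is zero, calibration forces a uniform output and the bounds are trivial. Otherwise, $T$ and $f[X]$ determine each other, so calibration says that $f[X]$ is the posterior given $T$.

Let $e^{-\tilde V_y}$ be the density of $T$ in class $y$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\tilde V_y-|t|^2/2$ is convex. Integrals of log-convex functions are log-convex by Hölder's inequality, so $\kappa|t|^2/2-\tilde V_y$ is convex.

Thus $\nabla\tilde V_y$ is $\kappa$-Lipschitz, and the Bakry–Émery criterion gives log-Sobolev constant one. Apply Theorems 1 and 2 to $T$. $\square$

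## B.4. Optimality

*Proof of Theorem 3.* Set $m^2=8\log(1/\varepsilon)$, so that $m\ge2$. We construct a problem with $\varepsilon_*\le\varepsilon$ and a set $E$ of probability at least $1/4$ on which the Bayes local risk is at least

$$t=\tfrac12\,\varepsilon_*\,\varepsilon^{40/\sqrt\kappa}.$$

This suffices. At coverage $c>3/4$, the accepted error mass is at least $t(c-3/4)$, so $\mathrm{AURC}\ge t/32$. Restrict (14) to $X,X'\in E$, and use symmetry and $r'\le1/2$. This gives $\varepsilon_*(1-\mathrm{AUROC})\ge t/64$.

**Case $\kappa<17$.** Take the classes $N(\pm m/2,1)$. Then $\varepsilon_*=\bar\Phi(m/2)\le\varepsilon$. On $E=[-m,m]$, the local risk is at least $e^{-m^2}/2=\varepsilon^8/2\ge t$.

**Case $\kappa\ge17$.** Let $p_1$ be the standard normal density, and define

$$\psi(x)=e^{-(\kappa-1)(m-x)_+^2/2},\qquad Z=\int p_1\psi,\qquad p_2=p_1\psi/Z.$$

Both potentials are $1$-strongly convex with $\kappa$-Lipschitz derivative. Also, $1\ge Z\ge\bar\Phi(m)\ge e^{-m^2}$.

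Put $w=2m/\sqrt{\kappa-1}\le m/2$. Classifying with the threshold $m-w$ shows that

$$2\varepsilon_*\le\bar\Phi(m-w)+e^{-2m^2}/Z\le\bar\Phi(m-w)+e^{-m^2}.$$

In particular, $\varepsilon_*\le e^{-m^2/8}=\varepsilon$. The normal hazard rate is at most $2m$ on $(-\infty,m]$, so $\bar\Phi(m-w)\le Ze^{2mw}$. Therefore

$$\varepsilon_*\le Ze^{2mw}\le Z\varepsilon^{-40/\sqrt\kappa}.$$

Take $E=\{p_2>p_1\}$, which has probability at least $1/2-\varepsilon_*\ge1/4$. Since $p_2/p_1\le1/Z$, the local risk on $E$ is at least $Z/2\ge t$. $\square$

## B.5. Margin and Slicing

*Proof of Proposition 1.* Fix a small $\delta>0$. In $\mathbb R^n$, use two kinds of blocks of class means:

- one cube $\{-z,z\}^n$, where $n\bar\Phi(z)=\delta^2$;
- $\lceil\delta2^{n-1}\rceil$ pairs, with the two means in each pair at distance $2$.

For each $n$, translate the blocks far apart. We can thereby ensure that, with probability $1-o(1)$ as $n\to\infty$, the prediction and margin of a sample are those computed within its own block.

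In the cube, the error is at most $\delta^2$ and the margin is $\min_i|X_i|$. For any fixed $t>0$,

$$n\,\mathbb P(|X_i|\le t)\ge n\big(\bar\Phi(z-t)-\bar\Phi(z)\big)\ge\delta^2\big(e^{t(z-t)}-1\big)\to\infty.$$

The coordinates are independent, so the margin in the cube tends to zero in probability. In a pair, the error is $\bar\Phi(1)$, and the margin of an error has a fixed law with no atom at zero.

The pairs have total probability $\delta/(1+\delta)+o(1)$. Thus all but a fraction $O(\delta)+o(1)$ of correct predictions come from the cube, and all but such a fraction of errors come from pairs. Both the AUROC of the margin and the error rate are therefore $O(\delta)+o(1)$. Choose $\delta$ small and then $n$ large. $\square$

*Proof of Proposition 2.* Let $Y\in\{-1,1\}$, and use the classes $N(\pm\mu,\Sigma)$ with

$$\Sigma=\mathrm{diag}(\sigma^2,1),\qquad\mu=(\sigma z,\sqrt\sigma).$$

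Integration over the circle gives

$$\mathbb E_\theta\frac{\theta\theta^\top}{\theta^\top\Sigma\theta}=\frac{\mathrm{diag}(1/\sigma,1)}{1+\sigma}.$$

Hence $psi(x;1)-psi(x;-1)$ is a positive multiple of $zx_1/\sqrt\sigma+x_2$.

Write $X=(\sigma(Yz+N_1),\,Y\sqrt\sigma+N_2)$, with independent standard normal variables $N_1,N_2$, and let $\sigma\to0$. The Bayes prediction converges almost surely to $\hat y_0=\mathrm{sign}(Yz+N_1)$. After an increasing transformation, the PSI confidence converges almost surely to $\hat y_0N_2$.

This limit is standard normal and independent of $(Y,N_1)$, hence independent of correctness. The AUROC therefore tends to $1/2$, while the error tends to $\bar\Phi(z)$. Choose $z$ large and then $\sigma$ small. $\square$
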